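# On the Exchange Rate Between Width and Sparsity in Expand-and-Sparsify Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

An expand-and-sparsify (EaS) layer computes $m$ linear functions of a $d$-dimensional input and passes only the $k$ largest to a linear readout. We ask how wide a dense layer it can replace when its expansion may be fitted to the task. The answer is

$$n^*=k\,(m/k)^{1/(d-1)}.$$

We prove the following. (i) Up to factors polynomial in $\min\{d,\log(m/k)\}$, $n^*$ is the largest width at which every dense layer can be reproduced exactly on every data set. This holds for binary codes and, under a mild condition on $k$, for value-passing codes. (ii) The limit survives approximation, with no restriction on the weights. (iii) Local winner-take-all escapes the limit on the targets that prove it. (iv) In high dimension, with $k\gg d$ and $m$ subexponential, the answer is $(2+o(1))k$. (v) On a range of smooth targets, $m^{1/4}$ active units already attain the rate of a dense layer of width $m$.

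## 1 Introduction

A top-$k$ activation fixes in advance how many hidden units an input may use. It is the standard model of sparse coding in the fly, and it is used to sparsify the feedforward blocks of Transformers. The hope in both settings is that a large pool of units compensates for using few of them at a time.

Asghari, Ram and Sinha (2026) tested this on 121 tasks with a learned expansion. They found that a layer with a tenth of its units active is close to a dense ReLU layer of the same width, and that wider layers tolerate more sparsity. They call the latter relation an exchange rate. Their guarantee, which builds on Dasgupta and Tosh (2020), concerns a random expansion and a binary code. It makes no comparison with a dense layer, and they list learned expansions and value-passing codes as cases it does not cover.

**The question.** *Given $m$ units of which $k$ are active, what is the largest $n$ for which the sparse layer can do everything that a dense layer of width $n$ can do?*

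**Approach.** For the construction, we divide the inputs into about $m/k$ regions, in each of which only about $k$ dense units change sign. One top-$k$ operation then both selects the region and evaluates those units.

For the converse, we study units whose rank lies between $k$ and $2k$. By convexity, one of them holds such a rank along a line for a length of about $(k/m)^{1/(d-1)}$. Every other unit that is active on that stretch must outrank it at one of the two ends. The whole stretch is therefore served by fewer than $4k$ units, although the layer has $\binom mk$ possible active sets.

**Findings.**

- **The exchange rate is $n^*$.** In every fixed dimension, replacing $n$ dense units takes $mk^{d-2}\asymp n^{d-1}$. The law is uniform in $d$ up to powers of $\log(m/k)$ (Theorem 3.1).
- **Tolerating errors does not change it**, even for one output and uniform inputs, apart from logarithmic factors (Theorem 3.2).
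- **Global and local competition are inequivalent.** In high dimension the gap in width is superpolynomial (Corollary 3.3).
- **In high dimension an active unit is worth two dense units**, and the constant is sharp (Theorem 3.4).
- **Smooth targets need only a vanishing fraction of active units** (Theorem 3.5).

**Scope.** These results describe what the best weights achieve. The impossibility results therefore bind every training method, but we do not show that gradient descent finds the constructions. Related work is in Appendix A and the proofs are in Appendices B to E.

## 2 Problem Setup

**The model.** Inputs are nonzero vectors $x\in\mathbb R^d$ with $d\ge2$, and $D=d-1$. The expansion has rows $\theta_1,\dots,\theta_m$. Unit $j'$ *beats* unit $j$ at $x$ if $\langle\theta_{j'},x\rangle>\langle\theta_j,x\rangle$, or if the two are equal and $j'<j$. The *rank* of $j$ is one plus the number of units that beat it. The active set $T(x)$ consists of the units of rank at most $k$. We compare layers of the same kind:

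| kind | top-$k$ layer of width $m$ | dense layer of width $n$ |
|---|---|---|
| value-passing | $\sum_{j\in T(x)}w_j\langle\theta_j,x\rangle$ | $\sum_{i\le n}a_i\,\mathrm{ReLU}(\langle u_i,x\rangle)$ |
| binary | $\sum_{j\in T(x)}w_j$ | $\sum_{i\le n}a_i\,\mathbf 1[\langle u_i,x\rangle>0]$ |

The readouts $w_j,a_i$ lie in $\mathbb R^l$ for some $l$, and all weights are unrestricted. Statements apply to both kinds unless we say otherwise.

Both top-$k$ layers are special cases of a *routed layer* $f(x)=\sum_{j\in T(x)}\varphi_j(x)$, in which the $\varphi_j$ are arbitrary affine maps.

**Equivalent dense width.** Let $N(m,k,d)$ be the largest $n$ such that, for every dense layer $g$ of width $n$ and every finite set $X$ of inputs, some top-$k$ layer of width $m$ equals $g$ on $X$.

For $n\le N$, the best training loss of the sparse layer is thus at most that of the dense layer, for every data set and every loss. By homogeneity, restricting to unit-norm inputs does not change $N$. Finite sets also control distributions.

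**Lemma 2.1.** *Fix $m$, $k$, a distribution on a set $\mathcal X$ of inputs, and a piecewise affine $g$ with finitely many polyhedral pieces. Suppose that on every finite subset of $\mathcal X$ some top-$k$ layer equals $g$. Then for every $\varepsilon>0$, some top-$k$ layer equals $g$ with probability at least $1-\varepsilon$. The same holds for routed layers.*

*Proof.* The sets $\{x:f(x)\ne g(x)\}$ are defined by one Boolean combination of polynomial inequalities in $x$ and the weights of $f$. They therefore have finite VC dimension (Goldberg and Jerrum, 1995). By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), some finite $X\subset\mathcal X$ meets every such set of probability above $\varepsilon$. Take a layer that equals $g$ on $X$. ∎

**Parameterization.** Throughout, $m\ge2k$ and

$$n^*=k\,(m/k)^{1/D},\qquad \Lambda=\min\{d,\ 1+\lceil\ln(m/k)\rceil\}.$$

Note that $\Lambda$ is bounded whenever either $d$ or $k/m$ is fixed. We identify $y\in Q=[0,1)^D$ with the input $(y,1)$ and write $\mu$ for the uniform distribution on $Q$. The letters $c,C$ denote positive absolute constants, and subscripts such as $C_d$ show dependence on parameters.

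## 3 Main Results

### 3.1 A top-$k$ layer is worth $k(m/k)^{1/(d-1)}$ dense units

**Theorem 3.1.** *For all $d\ge2$ and $m\ge2k$,*

$$c\,\Lambda^{-7}\,n^*\ \le\ N(m,k,d)\ \le\ C\,\Lambda^{3}\,n^* .$$

*For value-passing codes, the left inequality assumes $k\ge2\Lambda$. The right inequality holds even if only scalar dense layers have to be reproduced.*

For fixed $d\ge3$, suppose that $n$ dense units solve a task. A layer of width $m\gg n$ then solves it with an active fraction of order

$$k/m\ \asymp\ (n/m)^{(d-1)/(d-2)},$$

as long as this leaves $k\ge2d$. Some tasks require this fraction.

*Remark.* The rate depends on fitting the expansion to the target. With an expansion chosen in advance, all scalar outputs lie in one $m$-dimensional space. Following Barron (1993), take $2m$ orthonormal waves $\sqrt2\cos(2\pi\langle\omega,y\rangle)$ with $\|\omega\|_\infty=O(m^{1/D})$. One of them has squared $L^2(\mu)$ distance at least $1/2$ from that space. Yet each is uniformly within $0.1$ of a dense layer of width $O_d(m^{1/D})$. So an oblivious expansion is limited to the order of $n^*$ at $k=1$, and learning multiplies that by $k^{1-1/D}$.

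> **Takeaway.** The equivalent dense width is a weighted geometric mean of $k$ and $m$, and binarizing both layers does not change its order.

### 3.2 Tolerating errors does not lift the limit

**Theorem 3.2.** *For all $d\ge2$ and $m\ge2k$ there are dense layers $g_1,g_2$ such that every routed layer $f$ with $k$ of $m$ units active satisfies the following.*

*(a) $g_1$ has width at most $C\Lambda^3n^*$, satisfies $\|g_1\|_2\le\sqrt\Lambda$ on $Q$, and*
$$\mu\{\|f-g_1\|_2\ge1/2\}\ge1/2 .$$

*(b) $g_2$ is scalar, has width at most $C\Lambda^4n^*\ln m$, satisfies $|g_2|\le1$ on $Q$, and*
$$\mu\{|f-g_2|\ge c\Lambda^{-3}\}\ge1/2 .$$

Both targets are additive: they are sums of functions of single coordinates. Since $f$ may be any routed layer, giving each unit separate weights for its gate and its value does not help.

> **Takeaway.** Slightly above $n^*$, every top-$k$ layer fails on half of the inputs, by a constant amount when $d$ or $k/m$ is fixed.

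### 3.3 Local competition can be far more economical than global competition

Local winner-take-all (LWTA) divides the units into $k$ equal blocks and activates the winner of each (Srivastava et al., 2013). Asghari et al. (2026) expect it to behave like top-$k$, and on their tasks it does. In general it need not.

**Corollary 3.3.** *Let $k\ge2\Lambda$. There is a scalar LWTA layer $g$ with $k$ blocks, width at most $C\Lambda^4n^*\ln m$ and $|g|\le1$ on $Q$, such that every top-$k$ layer $f$ of width $m$ has $\mu\{|f-g|\ge c\Lambda^{-3}\}\ge1/2$.*

For fixed $d$ and $k$, top-$k$ thus needs the $(d-1)$-th power of the LWTA width, up to logarithms. For $d\ge\ln m$, the LWTA layer has only $O(k\ln^5m)$ units.

> **Takeaway.** Separate blocks can encode independent coordinates separately, whereas one global competition pays for their combinations.

### 3.4 In high dimension an active unit is worth two dense units

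When $m$ is subexponential in $d$, we have $n^*\sim k$, and the leading constant can be determined.

**Theorem 3.4.**

*(a) Let $1\le b\le d/2$ be an integer and let $n\ge2k$ be a multiple of $b$. If $N(m,k,d)\ge n$, then*
$$m\ge\exp\!\big(2b\,(1/2-k/n)^2\big).$$

*(b) If $n\ge d$, $k\ge n/2+\sqrt{nd\ln(en/d)}+d$ and $m\ge k+n+2d$, then $N(m,k,d)\ge n$.*

*Consequently $N\le(2+o(1))k$ whenever $\ln m=o(\min\{d,k\})$. If also $d=o(k)$ and $m\ge4k$, then $N=(2+o(1))k$.*

> **Takeaway.** Activating about half as many units as the dense layer has is nearly free. Any smaller fixed fraction costs width exponential in $d$ in the worst case.

### 3.5 On smooth targets almost all units can be inactive

For $0<\alpha<(D+3)/2$, ReLU layers of width $n$ approximate the unit ball of the Hölder space $C^\alpha(Q)$ with uniform error $O_{d,\alpha}(n^{-\alpha/D})$ (Yang and Zhou, 2025). A very sparse layer of the same width attains this rate.

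**Theorem 3.5.** *Let $d\ge3$, $0<\alpha<(D+3)/2$ and $k\ge2d$.*

*(a) For every $\phi$ in the unit ball of $C^\alpha(Q)$, every distribution on $Q$ and every $\varepsilon>0$, some value-passing top-$k$ layer $f$ of width $m$ satisfies, with probability at least $1-\varepsilon$,*
$$|f-\phi|\le C_{d,\alpha}\big(m^{-\alpha/D}+(n^*)^{-2}\big).$$

*(b) For $\phi(y)=\|y\|_2^2$, every routed layer with $k$ of $m$ units active has $|f-\phi|\ge c_d\,k^{-2/3}(n^*)^{-2}$ with $\mu$-probability at least $3/4$.*

The dense rate is therefore reached once $k\ge m^{(\alpha-2)/(2D-2)}$, and this exponent is below $1/4$. For $\alpha>2$, reaching it requires $k\gtrsim m^{(\alpha-2)/(8D/3-2)}$.

> **Takeaway.** On these targets $m^{1/4}$ active units suffice, so the affordable sparsity tends to 100% as the layer widens.

## 4 Concluding Remarks

A learned top-$k$ layer can stand in for about $k(m/k)^{1/(d-1)}$ dense units, and in general for no more. The parity at equal width observed by Asghari et al. (2026) is thus not guaranteed by the architecture. Our results give two sufficient conditions for it: the dense layer is much wider than the task requires, or the target lies in one of the smoothness classes of Theorem 3.5. Under either condition, the affordable sparsity grows with width, as it does in their experiments.

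**Limitations.** *Constants.* The powers of $\Lambda$ are not optimized, and the constants do not predict accuracy at small sizes. *Weights.* The constructions use rows of unequal norm and, for value-passing codes, large readouts. The error on the exceptional set in Lemma 2.1 is not controlled. *Inputs.* Theorem 3.4(a) uses coordinates of very different magnitudes. *Smooth targets.* The exponents in Theorem 3.5 do not match. The gap comes from the planar $k$-set bound, and a bound of $k^{1+o(1)}$ would close it.

## References

- A. Asghari, P. Ram and K. Sinha. On learning expand-and-sparsify representations. arXiv:2610.26470, 2026.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39, 1993.
- C. Baykal, N. Dikkala, R. Panigrahy, C. Rashtchian and X. Wang. A theoretical view on sparsely activated networks. arXiv:2208.04461, 2022.
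- E. Boix-Adserà. Secret mixtures of experts inside your LLM. arXiv:2512.18452, 2025.
- B. Bukh, J. Matoušek and G. Nivasch. Lower bounds for weak epsilon-nets and stair-convexity. *Israel J. Math.* 182, 2011.
- B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica* 10, 1990.
- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.
- S. Dasgupta and C. Tosh. Expressivity of expand-and-sparsify representations. arXiv:2006.03741, 2020.
- T. Dey. Improved bounds for planar $k$-sets and related problems. *Discrete Comput. Geom.* 19, 1998.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
- D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.
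- X. Li, Z. Sha, J. Jiang, J. Gao and A. Han. Nearly tight Rademacher bounds for sparsely activated neural networks. arXiv:2609.09130, 2026.
- W. Maass. On the computational power of winner-take-all. *Neural Computation* 12, 2000.
- J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
- OpenAI. A power saving for planar halving lines. Preprint, 2026.
- R. Srivastava, J. Masci, S. Kazerounian, F. Gomez and J. Schmidhuber. Compete to compute. *NeurIPS*, 2013.
- Y. Su, H. Tang, Z. Gong and Y. Liu. Sparsity is combinatorial depth: quantifying MoE expressivity via tropical geometry. arXiv:2602.03204, 2026.
- Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. *Constructive Approximation*, 2025.

## Appendix A. Related work

**Approximation by sparse layers.** Dasgupta and Tosh (2020) approximate Lipschitz functions with a random expansion to error $O_d((k/m)^{1/(d-1)})$ when $k\gtrsim d\log m$. Baykal et al. (2022) show that hash-based routing matches dense networks on Lipschitz functions. In both, one local average per region suffices, so additional active units do not improve the bound.

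**Limits of sparse routing.** The closest lower bound we know is due to Boix-Adserà (2025). A mixture of experts with fewer than $d/2$ active neurons and $m^k\le e^{cd}$ cannot approximate the identity on Gaussian inputs. Theorem 3.2 needs neither restriction, covers scalar outputs, and has a matching construction.

Su et al. (2026) measure top-$k$ routing by counting linear regions, which does not settle which dense layers can be reproduced. Maass (2000) shows that one $k$-winner-take-all gate can compute the function of any two-layer threshold circuit. A sparse layer can thus have abilities that a dense one lacks, and $N$ measures only one direction of the comparison.

Li et al. (2026) observe, by comparing antipodal inputs, that a bias-free ReLU layer with at most $k$ units active on a whole ball has at most $2k$ nonzero units. Theorem 3.4(a) uses the same symmetry, but must handle a threshold that moves with the input.

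**Borrowed tools.** Lemmas B.2 and B.3 follow the proof of the cutting lemma of Chazelle and Friedman (1990), with the sampling method of Clarkson and Shor (1989). We track the dimension and check that one argmax realizes the partition. The separation of scales in Appendix D is in the spirit of the stretched grid of Bukh et al. (2011). Appendix E uses Dey's $k$-set bound, on which a small unquantified power saving has recently been announced (OpenAI, 2026).

## Appendix B. The construction

A partition of a finite set $X$ into parts $X_\lambda$ is *routable* if there are vectors $h_\lambda$ with $\langle h_\lambda,x\rangle>\langle h_{\lambda'},x\rangle$ for all $x\in X_\lambda$ and $\lambda'\ne\lambda$.

Routable partitions can be nested. If each $X_\lambda$ has a partition routed by vectors $h_{\lambda\nu}$, then $h_\lambda+\delta h_{\lambda\nu}$ routes the combined partition for small $\delta>0$, because $X$ is finite.

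A dense unit $u$ *splits* a set if $\mathbf 1[\langle u,x\rangle>0]$ is not constant on it.

**Proof of the left inequality in Theorem 3.1.** First let $n\le k$. Take $k$ zero rows, then $u_1,\dots,u_n$, then further zero rows. Row $u_i$ is active exactly when $\langle u_i,x\rangle>0$, so $N\ge k$. If $\Lambda<d$, then $n^*\le ek$ and we are done.

Now let $\Lambda=d$ and $n>k$. Lemma B.2 with $r=5n/k$ gives a routable partition of $X$ into $L\le32(480d^7n/k)^D$ parts, each split by at most $k/5$ units. On a given part, the remaining units sum to a constant in the binary case and to a linear map in the ReLU case. Lemma B.1 reproduces the dense layer provided $2kL\le m$. This holds when $n\le n^*/(30720\,d^7)$. ∎

**Lemma B.1.** *Let $X$ have a routable partition into $L$ parts, each inside an open halfspace through the origin. On each part, let $g$ be a dense layer of width at most $k/5$ plus a constant (binary case) or plus a linear map (value-passing case, with $k\ge2d$). Then for every $m\ge2kL$, some top-$k$ layer of width $m$ equals $g$ on $X$.*

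*Proof.* Give a part $X_\lambda$, with routing vector $h$, the following rows:

- $k$ copies of $h$, called anchors;
- a row $h+\delta u$ for each of its dense units $u$;
- in the value-passing case, also $h+2\delta u$ for each $u$, and $h+\delta v_1,\dots,h+\delta v_d$.

Here $v_1,\dots,v_d$ is a basis of vectors with positive inner product with all of $X_\lambda$. It exists because such vectors form a nonempty open set. In both cases a part has fewer than $k$ rows other than anchors. Index the anchors first. Pad to width $m$ with copies of an anchor indexed last, which are never active.

For small $\delta>0$, the rows of a part beat those of all other parts on that part. Hence its first anchor is active exactly on $X_\lambda$. Any other row $h+\delta v$ that is not an anchor is active exactly on $\{x\in X_\lambda:\langle v,x\rangle>0\}$.

In the binary case these are the required features. In the value-passing case, the outputs of $h+2\delta u$ and $h+\delta u$ differ by $\delta\,\mathrm{ReLU}(\langle u,x\rangle)\mathbf 1_{X_\lambda}$. The outputs of $h+\delta v_i$ and the first anchor differ by $\delta\langle v_i,x\rangle\mathbf 1_{X_\lambda}$. A linear readout now gives $g$. ∎

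**Lemma B.2.** *For any finite $X$, any $n$ dense units and any $r\ge1$, there is a routable partition of $X$ into at most $32(96d^7r)^D$ parts. Each part lies in an open halfspace through the origin and is split by at most $n/r$ units.*

*Proof.* Divide $X$ in two by the sign of a linear form that vanishes nowhere on $X$. Apply Lemma B.3 to each half with $s=d^3r$. Writing $t_\lambda n/r$ for the number of units that split part $\lambda$, we get in each half

$$\sum_\lambda e^{dt_\lambda}\le4(4d^3r)^D.$$

Consider a part with $t=t_\lambda>1$. Apply Lemma B.3 again, to its $w=tn/r$ splitting units, with $s=6d^4t^2$. Since $t^2\le e^t$, the number of subparts is at most

$$4(4s)^D\le4(24d^4)^De^{dt}.$$

Since $\ln(4s)\le4d+2t\le6dt$, the number of units splitting any one subpart is at most

$$\frac{d^2w}{s}\ln\big(4(4s)^D\big)\le\frac{d^3w}{s}\ln(4s)\le\frac wt=\frac nr.$$

Leave the parts with $t_\lambda\le1$ unchanged. Summing over parts and halves gives the count, and nesting gives routability. ∎

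**Lemma B.3.** *Let $Y$ be a finite subset of an open halfspace through the origin. Given $w\ge1$ dense units and $s\ge d$, there is a routable partition of $Y$ with*
$$\sum_\lambda\exp\Big(\frac{s\,w_\lambda}{d^2w}\Big)\le4(4s)^D,$$
*where $w_\lambda$ is the number of units that split part $\lambda$.*

*Proof.* Rescale the points of $Y$ onto an affine hyperplane, identified with $\mathbb R^D$, and enclose them in the interior of a simplex $\Sigma$. Each unit becomes an affine function. Lower it slightly and perturb it, so that it is nonzero on $Y$ and positive at the same points as before. We may then assume that the $w$ zero sets and the $d$ facet hyperplanes of $\Sigma$ are in general position.

For $S\subset[w]$, let $\mathcal T(S)$ be the bottom-vertex triangulation of the cells that $S$ cuts out of $\Sigma$. In it, each face is triangulated by joining its lowest vertex, in a fixed generic direction, to the triangulations of its facets not containing that vertex. We use two standard properties (Matoušek, 2002, §6.5).

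1. Distinct simplices come from distinct complete flags of faces, and each vertex lies in at most $2^DD!$ flags. So $|\mathcal T(S)|\le2^DD!\binom{|S|+d}{D}$.
2. Let $\Delta$ occur in some such triangulation. Then $\Delta\in\mathcal T(S)$ exactly when $S$ contains the $\delta_\Delta\le d^2$ unit hyperplanes through its vertices and none of the $w_\Delta$ hyperplanes crossing its interior.

If $s\ge w$, take $S=[w]$. Then every $w_\Delta$ is zero and $|\mathcal T(S)|\le(4s)^D$.

Otherwise let $p=s/w$ and $p'=(1-d^{-2})p$, and let $S_p$ contain each index independently with probability $p$. By property 1,

$$\mathbb E|\mathcal T(S_{p'})|\le2^DD!\sum_i\binom d{D-i}\binom wi(p')^i\le2^D(d+s)^D\le(4s)^D.$$

By property 2,

$$\frac{\Pr[\Delta\in\mathcal T(S_p)]}{\Pr[\Delta\in\mathcal T(S_{p'})]}=(1-d^{-2})^{-\delta_\Delta}\Big(\frac{1-p}{1-p'}\Big)^{w_\Delta}\le4e^{-pw_\Delta/d^2}.$$

Hence some $S$ satisfies $\sum_{\Delta\in\mathcal T(S)}e^{pw_\Delta/d^2}\le4(4s)^D$.

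Translate the whole configuration slightly, so that no point of $Y$ lies on the boundary of a simplex, and partition $Y$ by simplices. A unit that splits a part crosses its simplex, which gives the inequality.

It remains to route the partition. The cells are routed by the functions $\sum_{i\in S}\epsilon_iu_i$, where $\epsilon$ is the sign vector of the cell.

Within a cell with lowest vertex $v$, consider each facet $F$ not containing $v$, and let $a_F$ be the affine function equal to $0$ at $v$ and $1$ on $F$. In the interior of the pyramid $\mathrm{conv}(v,F)$, the function $a_F$ is strictly the largest of these. So they route the pyramids.

Within a pyramid, project from $v$ onto $F$ and route the projected points by induction on dimension. Extend the resulting affine functions so that they vanish at $v$. Their values at $y$ are $a_F(y)>0$ times their values at the projection of $y$, so the winner is the same. Nesting these partitions finishes the proof. ∎

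## Appendix C. The converse

In this appendix $p=\Lambda-1$. For an integer $q$, define the one-hot grid code

$$F(y)=\big(\mathbf 1[\lfloor qy_b\rfloor=a]\big)_{1\le b\le p,\ 0\le a<q}.$$

A step $\mathbf 1[y_b>a/q]$ is one binary unit. Outside an arbitrarily thin slab it is also a ramp made of two ReLU units. Taking differences of consecutive steps gives a dense layer $\tilde F$ of width at most $2pq$ with $\mu\{\tilde F\ne F\}\le1/8$. For each $b$, its $q$ outputs are nonnegative and sum to at most one.

Both parts of Theorem 3.2 rest on Lemma C.1 at the end of this appendix. Inside any set of measure at least $1/4$, it finds $P$ collinear points $y_t$, $t\in S$, at which fewer than $4k$ units are active in total. These points lie in distinct grid cells along some axis $b$.

**Proof of Theorem 3.2(a).** Take $q=\lceil11200\Lambda^2n^*\rceil$ and $g_1=\tilde F$. If the claim fails for $f$, then $G=\{\|f-F\|_2<1/2\}$ has measure at least $1/4$. Lemma C.1 gives $P\ge16k$ points of $G$.

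Each $\varphi_j(y_t)$ is affine in $t$, so the vectors $f(y_t)$ span fewer than $8k$ dimensions. Restricted to the outputs for axis $b$, the vectors $F(y_t)$ are orthonormal. Their squared distances to a subspace of dimension below $8k$ therefore sum to at least $P-8k\ge P/2$. But each squared distance is below $1/4$, a contradiction. ∎

**Proof of the right inequality in Theorem 3.1.** Let $n$ be the width of $g_1$, and suppose that every scalar dense layer of width $n$ can be reproduced on every finite set.

Fix a finite $X\subset Q$. Only finitely many maps $x\mapsto T(x)$ occur on $X$. For each of them, the scalar routed layers with these active sets form a linear subspace of $\mathbb R^X$. By assumption, the span of the coordinates of $g_1|_X$ lies in the union of these subspaces. It therefore lies in one of them.

A single routed layer thus equals $g_1$ on $X$. By Lemma 2.1, some routed layer equals $g_1$ with $\mu$-probability at least $3/4$. This contradicts Theorem 3.2(a), so $N<n\le C\Lambda^3n^*$. ∎

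**Proof of Theorem 3.2(b).** For a large absolute constant $A$, let

$$q=\lceil A\Lambda^3n^*\ln m\rceil,\qquad\eta=e^{-3}(270\Lambda)^{-2},$$

and draw $\xi$ uniformly from $[-1,1]^{pq}$. We show that, with positive probability, every scalar routed layer $f$ satisfies

$$\mu\{|f-\langle\xi,F\rangle|<\eta\}<1/4.\tag{1}$$

Since routed layers are closed under scaling, $g_2=\langle\xi,\tilde F\rangle/p$ then proves the claim, with error $\eta/p$.

If (1) fails, Lemma C.1 gives $P$ points at which the error is below $\eta$, where

$$q\ge P\ge P_0:=A\Lambda k\ln m/700\ge16k.$$

The *type* of this configuration records the axis $b$, the set $S$, the vectors $F(y_t)$, and the active sets $T(y_t)$. In the active sets, the fewer than $4k$ units that occur are renumbered in order.

We count the types with a given $P$, using that $h$ affine functions of $a$ variables have at most $(2h+1)^a$ sign vectors.

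- There are at most $\Lambda$ axes and at most $\binom{32\Lambda P+1}{P}\le(90\Lambda)^P$ sets $S$.
- Given $S$, the cells along each of the $p$ axes are determined by the signs of at most $q^2$ affine functions of two parameters of the line.
- Given $S$ and the number of units that occur, the active sets are determined by at most $8k^2q$ comparisons. These are linear in the fewer than $8k$ slopes and intercepts of those units along the line.

Since $q\ge\max\{k,\Lambda\}$, there are at most $(90\Lambda)^Pq^{C_1(k+\Lambda)}$ types, with $C_1$ absolute.

Fix a type. The vector $(f(y_t))_{t\in S}$ lies in a fixed subspace $V\subset\mathbb R^P$ of dimension at most $P/2$, spanned by the vectors $(\mathbf 1[j\in T(y_t)])_t$ and $(t\,\mathbf 1[j\in T(y_t)])_t$. Conditionally on the entries of $\xi$ for the other axes, $(\langle\xi,F(y_t)\rangle)_t$ is uniform on a translate of $[-1,1]^P$.

Its density is at most $3^P$ times that of a Gaussian vector $Z$ with the same center and identity covariance. Integrating along an orthonormal basis of $V^\perp$ gives

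$$\mathbb E\,e^{-\mathrm{dist}(Z,V)^2/(2\eta^2)}\le\eta^{P/2}.$$

By Markov's inequality, the uniform vector is within $\eta\sqrt P$ of $V$ with probability at most $3^P(e\eta)^{P/2}$.

By the choice of $\eta$, a union bound shows that (1) fails with probability at most

$$q^{C_1(k+\Lambda)}\sum_{P\ge P_0}e^{-P}\le2q^{C_1(k+\Lambda)}e^{-P_0}.$$

We have $k+\Lambda\le2k\Lambda$ and $\ln q\le\ln(2A)+5\ln m$, so this is below one for large $A$. ∎

**Proof of Corollary 3.3.** Given breakpoints $\tau_1<\dots<\tau_B$ on axis $b$, use a block with pre-activations

$$\ell_i=\sum_{i'\le i}(y_b-\tau_{i'}),\qquad 0\le i\le B.$$

The index of its winner is the number of breakpoints below $y_b$. So all $B$ steps are linear in its binary code. In the value-passing case, add a second block with pre-activations $\ell_i+1$ and subtract the two codes to obtain the binary one.

Give each axis $\lfloor k/(2p)\rfloor$ pairs of blocks, so that $B=\lceil4pq/k\rceil$ suffices. Pad with repeated rows and unused blocks. The resulting layer has width at most $6pq$ and computes $\langle\xi,F\rangle/p$ almost everywhere, with values in $[-1,1]$. Now apply (1). ∎

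**Lemma C.1.** *Fix any expansion with $m\ge2k$, a measurable $G\subset Q$ with $\mu(G)\ge1/4$, and an integer $q\ge1$. There are an axis $b\le p$, a direction $v$ with $v_b=1$, points $y_t=y_0+tv/q$, and a set $S$ of $P$ integers such that:*

1. *$P\ge qk/(700\Lambda^2n^*)$ and $S\subset[0,32\Lambda P]$;*
2. *$y_t\in G$ for all $t\in S$;*
3. *$\big|\bigcup_{t\in S}T(y_t)\big|<4k$.*

*Proof.* By Fubini's theorem, we may fix the coordinates beyond the first $p$ so that the slice of $G$ has volume at least $1/4$. We work in this slice. Note that $(m/k)^{1/p}\le e\,n^*/k$ by the definition of $\Lambda$.

The set on which one unit beats another is convex. Hence:

$(*)$ If $j'$ beats $j$ at a convex combination of points, then it beats $j$ at one of those points.

*Choosing a unit.* Let

$$A_j=\{y\in G:\ k\le\mathrm{rank}_j(y)<2k\},\qquad K_j=\mathrm{conv}\,A_j.$$

Each point of $G$ lies in exactly $k$ of the $A_j$, so $\sum_j\mathrm{vol}\,A_j\ge k/4$.

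By Carathéodory's theorem and $(*)$, unit $j$ has rank at most $2\Lambda k$ throughout $K_j$. Each point therefore lies in at most $2\Lambda k$ of the $K_j$, so $\sum_j\mathrm{vol}\,K_j\le2\Lambda k$. Comparing the two sums, some $j$ satisfies

$$\mathrm{vol}\,A_j\ \ge\ \frac k{8m}+\frac{\mathrm{vol}\,K_j}{16\Lambda}.\tag{2}$$

*Choosing a line.* Let $K$ be the closure of $K_j$ and let $L$ be its $\ell_\infty$-diameter. Since $K$ fits in a cube of side $L$, (2) gives

$$L\ge\Big(\frac{k}{8m}\Big)^{1/p}\ge\frac{k}{8e\,n^*}.$$

Take a chord of $K$ that attains $L$ in some coordinate $b$. Let $v$ be its direction, scaled so that $v_b=1$.

Project along $v$ onto $\{y_b=0\}$, and let $\Pi$ be the image of $K$. Parametrize the line over $z\in\Pi$ by $y_b$. Let $\lambda(z)$ be the length of its intersection with $K$, and let $E(z)$ be its intersection with $A_j$.

The function $\lambda$ is concave with maximum $L$, so the region under its graph contains a cone of height $L$ over $\Pi$. Thus $\mathrm{vol}\,K=\int_\Pi\lambda\ge L|\Pi|/p$. (For $p=1$, $\Pi$ is a point of measure one.) With (2),

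$$\int_\Pi|E(z)|\,dz\ \ge\ \frac{\mathrm{vol}\,K}{16\Lambda}\ \ge\ \int_\Pi\Big(\frac{\lambda(z)}{32\Lambda}+\frac L{32\Lambda^2}\Big)dz.$$

Some line therefore has both $|E|\ge\lambda/(32\Lambda)$ and $|E|\ge k/(700\Lambda^2n^*)$.

*Choosing the points.* By averaging, some shift of $q^{-1}\mathbb Z$ has $P\ge q|E|$ points in $E$. Call the first one $y_0$. Their indices then lie in $[0,q\lambda]\subset[0,32\Lambda P]$, which proves items 1 and 2.

At each of these points, unit $j$ has rank at least $k$. So every active unit other than $j$ beats $j$ there. By $(*)$, that unit also beats $j$ at the first or the last point. At each of those two points, at most $2k-2$ units beat $j$. At most $4k-3$ units are thus ever active, which proves item 3. ∎

## Appendix D. The constant in high dimension

**Proof of Theorem 3.4(a).** Write $n=bq$, and restrict the inputs to $(\mathbb R^2)^b$. In each of the $b$ planes, place $q$ dense units whose zero lines cut it into $2q$ equal sectors. Let $g$ output all $n$ activations.

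Draw the $t$-th component of $x$ as $e^{Hs_t}\omega_t$. Here $s_t$ is uniform on $[0,1]$, $\omega_t$ is uniform on the unit circle, all are independent, and $H$ is large.

*The active set predicts the sectors.* By Lemma 2.1, some top-$k$ layer equals $g$ with probability at least $1-\varepsilon$. On the inputs with a given active set, this layer is a fixed constant or linear map. In contrast, $g$ is a different constant or linear map on each product of sectors. Since $x$ has a density, each active set gives agreement with positive probability in at most one product of sectors. So there is a map $\psi$ from active sets to products of sectors with

$$\Pr[x\in\psi(T(x))]\ge1-\varepsilon.\tag{3}$$

*Each comparison sees only one plane.* For a nonzero difference of rows $\nu=(\nu_1,\dots,\nu_b)$, let $t$ maximize $e^{Hs_t}\|\nu_t\|$. With probability at least $1-b^2/\sqrt H$, this maximum exceeds every other term by a factor $e^{\sqrt H}$. With probability $1-O(be^{-\sqrt H})$, we also have $|\langle\nu_t,\omega_t\rangle|>be^{-\sqrt H}\|\nu_t\|$. When both hold, $\langle\nu,x\rangle$ has the sign of $\langle\nu_t,\omega_t\rangle$.

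Make this replacement in all comparisons, still ordering equal rows by index. It changes the outcome with probability $o(1)$ as $H\to\infty$, uniformly over the layer.

*Bounding the chance of a correct prediction.* Fix $s$ and a unit $j$. Let $B_j(\omega)$ be the set of units that beat $j$ after the replacement. We bound the probability of the event

$$\mathcal E_j=\{|B_j|=k-1,\ \ \omega\in\psi(B_j\cup\{j\})\}.$$

Suppose that $p_t$ of the comparisons with $j$ are decided in plane $t$. Unit $j$ loses each of them on a half-circle. The endpoints of these half-circles cut the circle into arcs $I$. Let $|I|$ be the normalized length of $I$, and let $a_t(I)$ be the number of half-circles containing it.

On a product of arcs, $B_j$ is constant, so only one product of sectors is predicted. The part of $\mathcal E_j$ in that product of arcs has probability at most $\prod_t\min\{|I_t|,\frac1{2q}\}$. It is empty unless $\sum_ta_t(I_t)\le k$. Hence, for $\gamma\ge0$,

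$$\Pr[\mathcal E_j]\le e^{\gamma k/q}\prod_tZ_t,\qquad Z_t=\sum_I\min\Big\{|I|,\frac1{2q}\Big\}e^{-\gamma a_t(I)/q}.$$

If $p_t=0$, then $Z_t=1/(2q)\le1/2$. Otherwise there are at most $2p_t$ arcs, so

$$\beta:=\sum_I\min\Big\{|I|,\frac1{2q}\Big\}\le\min\{1,p_t/q\}.$$

The arcs come in antipodal pairs with $a_t(I)+a_t(-I)=p_t$. By convexity,

$$Z_t\le\beta\,\frac{1+e^{-\gamma p_t/q}}2\le\beta\,\frac{1+e^{-\gamma\beta}}2.$$

The last expression increases with $\beta$, because $1+(1-u)e^{-u}>0$ for $u\ge0$. In both cases, therefore,

$$Z_t\le\frac{1+e^{-\gamma}}2\le e^{-\gamma/2+\gamma^2/8}.$$

Taking $\gamma=4(1/2-k/n)$ gives $\Pr[\mathcal E_j]\le e^{-2b(1/2-k/n)^2}$.

When the replacement changes nothing, the event in (3) implies $\mathcal E_j$ for the unit $j$ of rank $k$. Thus

$$1-\varepsilon\le m\,e^{-2b(1/2-k/n)^2}+o(1).$$

Let $H\to\infty$ and $\varepsilon\to0$. ∎

**Proof of Theorem 3.4(b).** By the Sauer–Shelah lemma, the pattern $(\mathbf 1[\langle u_i,x\rangle>0])_{i\le n}$ takes at most $(en/d)^d$ values. By Hoeffding's inequality and a union bound, some $\epsilon\in\{0,1\}^n$ is within Hamming distance $n/2+\sqrt{nd\ln(en/d)}$ of all of them.

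List the rows in this order: $-u_i$ for $\epsilon_i=1$; then $k$ zero rows; then $u_i$ for $\epsilon_i=0$; then $\pm e_1,\dots,\pm e_d$; then zeros as padding.

The row for $u_i$ beats the $k$ zero rows exactly when the pattern differs from $\epsilon$ at $i$. At most $d$ of the rows $\pm e_i$ beat them. So at most $k$ rows beat the zero rows, and all of these are active. Rows beaten by the $k$ zero rows are inactive.

In the binary case, a flipped unit is recovered by subtracting from the constant $1$, which is the sum of the code divided by $k$. In the value-passing case, use $\mathrm{ReLU}(t)=\mathrm{ReLU}(-t)+t$, and read $x$ from the rows $\pm e_i$. ∎

**The asymptotic statements.** Suppose $\ln m=o(\min\{d,k\})$, and take $b=\lceil\sqrt{\min\{d,k\}\ln m}\,\rceil$. Let $n$ be the largest multiple of $b$ not exceeding $N$. Either $n<2k$, or part (a) gives $k/n\ge1/2-o(1)$. Since $b=o(k)$, we get $N\le(2+o(1))k$.

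If also $d=o(k)$ and $m\ge4k$, then for each fixed $\delta\in(0,1)$, part (b) eventually applies with $n=\lfloor(2-\delta)k\rfloor$. ∎

## Appendix E. Smooth targets

Constants in this appendix depend on $d$ and $\alpha$.

**Proof of Theorem 3.5(a).** Let $R=\lfloor(m/2k)^{1/D}\rfloor$, so that $kR\asymp n^*$. Divide $Q$ into $R^D$ half-open cubes of side $1/R$. On any finite set this partition is routable, because after a small shift the cubes are the cells of a hyperplane arrangement.

Rescale one cube to unit size and expand $\phi$ to order $\lceil\alpha\rceil-1$. This writes $\phi$ as the sum of an affine function, a polynomial with coefficients $O(R^{-2})$, and a remainder of $C^\alpha$ norm $O(R^{-\alpha})$.

Powers of linear forms span the polynomials. So the polynomial is a sum of $O(1)$ univariate polynomials in fixed linear forms, again with coefficients $O(R^{-2})$. Piecewise linear interpolation with at most $k/10$ knots in total approximates it to $O(R^{-2}k^{-2})=O((n^*)^{-2})$.

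By the result of Yang and Zhou (2025) stated in Section 3.5, at most $k/10$ further ReLU units approximate the remainder to $O(R^{-\alpha}k^{-\alpha/D})=O(m^{-\alpha/D})$. For bounded $k$, both estimates hold with no units at all.

The last input coordinate supplies the biases. Lemma B.1 reproduces this piecewise approximation on every finite set, and Lemma 2.1 completes the proof. ∎

**Proof of Theorem 3.5(b).** Dey (1998) shows that the $k$-level of $h$ lines in general position has $O(hk^{1/3})$ vertices. Hence fewer than $4k$ affine functions of one variable have at most $C_2k^{4/3}$ distinct top-$k$ sets on any finite set of points. Ties can be removed by a perturbation that preserves the rankings at those points.

Take $q=\lceil2100\,C_2\Lambda^2k^{1/3}n^*\rceil$, and suppose that $G=\{|f-\phi|<q^{-2}/2\}$ has measure at least $1/4$. Lemma C.1 gives at least $3C_2k^{4/3}$ collinear points of $G$ served by fewer than $4k$ units. Three of them, with indices $t_1<t_2<t_3$, share an active set.

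On these three points $f$ agrees with an affine function. At the middle one, $\phi$ lies below its chord by

$$\|v\|_2^2\,(t_2-t_1)(t_3-t_2)\,q^{-2}\ge q^{-2}.$$

So $|f-\phi|\ge q^{-2}/2$ at one of the three points, a contradiction. Therefore $\mu(G)<1/4$, which is the claim. ∎
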